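# Freezing the Maximizer: A Short Convergence Proof for Single-Loop Bilevel Adversarial Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu, Liu, Mao, Yao and Zhang treat adversarial learning with a single-loop stochastic bilevel method and state the rate $O(K^{-(1-2p)/2})$ for its stationarity residual. We give a short, self-contained proof of this rate. The inner maximizer is frozen at the end of each iteration, after which the mean value theorem gives descent. We need no weak convexity or Lipschitz gradient of the Moreau envelope, no Lipschitz bound for its proximal point, and no contraction estimate. The printed statement needs a repair, because its step-size hypotheses contradict each other. We prove the same rate, for the same algorithm and residual, under consistent hypotheses with explicit constants. Two examples show why the hypotheses must change.

## 1 Introduction

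Sharpness-aware minimization and generative adversarial networks both train a model against an inner optimizer. Liu et al. [7] write such tasks as bilevel programs, penalize lower-level optimality through a Moreau envelope, and update three variables by one gradient step each. Their main result is Theorem 4.1, stated in full as Theorem A.8. It bounds the expected best residual by $O(K^{-(1-2p)/2})$ when the penalty grows at most like $k^p$.

**Difficulties in the Proof.** The argument in [7] follows a moving proximal point. It imports three lemmas on the envelope and a contraction lemma. It then proves descent in each outer variable, derives a recursion for the tracking error, and balances these estimates.

**Difficulties in the Statement.** The rate in [7, Theorem A.8] is asserted for step sizes that are both bounded away from zero and summable. Read literally, it is vacuously true. If either condition is simply deleted, it is false (Section 5). A meaningful proof therefore needs consistent hypotheses.

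This leads to the question studied here:

*Can the rate be proved from a single iteration, without following the motion of the proximal point?*

**Contributions.**

*Proof-wise.* We answer the question with one strong concavity inequality and one descent estimate. The argument is pathwise, so it covers biased gradients and the reuse of one batch in all three updates. The complete proof is in Appendix A and quotes no result from the bilevel or minimax literature.

*Statement-wise.* We require summability of the noise terms in place of summability of the steps, and we make the step-size restrictions explicit. Section 4 compares these hypotheses with the printed ones.

## 2 Related work

**Moreau Envelope Methods.** The reformulation is due to Gao et al. [3]. The deterministic algorithm and its rate are due to Liu et al. [8], whose analysis is adapted in [7]. Song et al. [9] recently analyzed a stochastic variant. They also proceed through regularity of the envelope, contraction of the inner update, and a coupled descent estimate.

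**Gradient Descent Ascent.** The algorithm is a descent ascent method for a strongly concave inner problem. Our step-size ratio is the two-time-scale condition familiar from Lin, Jin and Jordan [6]. Potentials of the form "maximum value plus a multiple of the inner gap" are used by Yang et al. [11, 12], and with projections in [4]. Exactly our weighting appears in [5, (4.1)]. Those proofs first estimate the descent of the maximum value, using its smoothness, and then estimate the gap. Xu et al. [10, Section 3.1] avoid the maximum value. They need instead a recursion between consecutive ascent steps and a potential with memory, and they treat exact gradients and a different residual.

The rate and the potential are thus not new. Lemma A.1 is also standard: it is an error bound together with Danskin's formula [2]. Controlling both descent and residual by the step length follows the pattern of [1]. Our simplification is the comparison (13), which treats the whole potential at once. It removes both the separate descent estimate for the maximum value and the auxiliary recursion.

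## 3 The Saddle Perspective on the Bilevel Framework

### 3.1 Preliminary on the Penalized Problem

Let $\mathcal C\subset\mathbb R^m$ be nonempty, closed and convex, and write $x=(\omega,\delta)\in X:=\mathbb R^n\times\mathcal C$. The upper-level and lower-level losses are $L$ and $L_\ell$. A superscript $b$ indicates a mini-batch, and no superscript indicates the full data set. For $\gamma>0$ and penalties $0<\mu_0\le\mu_1\le\cdots$, define

$$
v_\gamma^b(x)=\min_{\theta\in\mathcal C}\Big\{L_\ell^b(\omega,\theta)+\frac{\|\theta-\delta\|^2}{2\gamma}\Big\},
\qquad
f_k^b=\frac{L^b}{\mu_k}+L_\ell^b-v_\gamma^b .
$$

With $N_X$ denoting the normal cone, the residual of [7] is

$$
R_k^b(x)=\operatorname{dist}\big(0,\ \mu_k\nabla f_k^b(x)+N_X(x)\big).
$$

**Assumption 3.1.** We have $L\ge0$. For every batch $b$, including the full data set:

- $L^b$ and $L_\ell^b$ are $C^1$ on $\mathbb R^{n+m}$, and their gradients are Lipschitz on $X$ with constants $\ell_0$ and $\ell$;
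- $L_\ell^b(\omega,\cdot)+\rho_2\|\cdot\|^2$ is convex on $\mathcal C$ for every $\omega$, where $\rho_2\ge0$ and $s:=1/\gamma-2\rho_2>0$.

**Assumption 3.2 (Biased estimator).** Conditionally on $b_0,\dots,b_{k-1}$, at each $x\in X$ the gradients $\nabla L^{b_k}(x)$ and $\nabla L_\ell^{b_k}(x)$ estimate $\nabla L(x)$ and $\nabla L_\ell(x)$ with mean squared error at most $\sigma_k^2$.

Assumption 3.1 spells out the regularity used in [7]. Lipschitz gradients enter its inequalities (25)–(28) and (32)–(33). Weak convexity of the batch losses enters through $\nabla v_\gamma^{b_k}$ and the contraction step. Assumption 3.2 is [7, Assumption A.6], with the noise level allowed to depend on $k$.

### 3.2 The Saddle Function and the Potential

For $z=(x,\theta)$, put

$$
\Phi_k^b(x,\theta)=\frac{L^b(x)}{\mu_k}+L_\ell^b(x)-L_\ell^b(\omega,\theta)-\frac{\|\theta-\delta\|^2}{2\gamma},
\qquad\text{so that}\qquad
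f_k^b=\max_{\theta\in\mathcal C}\Phi_k^b(\cdot,\theta).
\tag{1}
$$

Three properties can be read off from (1):

- $\Phi_k^b$ is $s$-strongly concave in $\theta\in\mathcal C$, so the maximizer exists and is unique.
- $\nabla\Phi_k^b$ is Lipschitz on $X\times\mathcal C$ with constant $M:=\ell_0/\mu_0+2\ell+2/\gamma$.
- $\nabla_\theta\Phi_k^b$ is $(\ell+1/\gamma)$-Lipschitz in each of $\theta\in\mathcal C$ and $x\in\mathbb R^{n+m}$.

Our potential is

$$
W_k:=2f_k-\Phi_k=\frac{L}{\mu_k}+(L_\ell-v_\gamma)+(f_k-\Phi_k).
\tag{2}
$$

On $X\times\mathcal C$ all three summands are nonnegative, and only the first depends on $k$. Hence $0\le W_{k+1}\le W_k$.

## 4 Algorithm and Convergence Theorem

**Algorithm.** Fix $z^0\in X\times\mathcal C$. The step sizes and penalties are deterministic. In the notation (1), the iteration [7, (18)] is

$$
\begin{aligned}
\theta^{k+1}&=\operatorname{Proj}_{\mathcal C}\big(\theta^k+\eta_k\nabla_\theta\Phi_k^{b_k}(z^k)\big),\\
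\delta^{k+1}&=\operatorname{Proj}_{\mathcal C}\big(\delta^k-\beta_kd_\delta^k\big),
&d_\delta^k&=\nabla_\delta\Phi_k^{b_k}(\omega^k,\delta^k,\theta^{k+1}),\\
\omega^{k+1}&=\omega^k-\alpha_kd_\omega^k,
&d_\omega^k&=\nabla_\omega\Phi_k^{b_k}(\omega^k,\delta^{k+1},\theta^{k+1}).
\end{aligned}
\tag{3}
$$

**Step Sizes.** Fix any $\bar\eta$ with $0<\bar\eta<2/(\ell+1/\gamma)$, and set

$$
\lambda=1-\frac{\bar\eta(\ell+1/\gamma)}2,\qquad
\kappa=\frac{2M}s,\qquad
B=1+M\bar\eta,\qquad
\varepsilon=\frac{\lambda}{10\kappa B}.
$$

Then $\lambda,\varepsilon\in(0,1)$ and $\kappa,B\ge1$. We require

$$
0<\eta_k\le\bar\eta,\qquad 0<\alpha_k,\beta_k\le\varepsilon^2\eta_k .
\tag{4}
$$

**Convergence Analysis.** Write $\mathcal R_k=R_k^{b_k}(\omega^{k+1},\delta^{k+1})$ and $t_k=\min\{\alpha_k,\beta_k\}$.

**Theorem 4.1.** *Under Assumptions 3.1 and 3.2 and condition (4), for every $K\ge0$,*

$$
\varepsilon^2\sum_{k=0}^K\frac{t_k}{\mu_k^2}\,\mathbb E[\mathcal R_k^2]
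\le W_0(z^0)+\Big(2+\frac1{\mu_0}\Big)^2\sum_{k=0}^K\eta_k\sigma_k^2 .
\tag{5}
$$

*In particular, $\mathbb E[\min_{k\le K}\mathcal R_k]=O(1)$. Suppose further that $\mu_k\le\bar\mu(k+1)^p$ with $p\in[0,\frac12)$, that $\inf_k t_k>0$, and that $\sum_k(\alpha_k+\beta_k)\sigma_k^2<\infty$. Then*

$$
\mathbb E\Big[\min_{0\le k\le K}R_k^{b_k}(\omega^{k+1},\delta^{k+1})\Big]
=O\Big(\frac1{K^{(1-2p)/2}}\Big).
\tag{6}
$$

The hypotheses hold, for example, for constant steps satisfying (4) with exact gradients, or with batches that grow fast enough to make $\sum_k\sigma_k^2$ finite.

**Relation to the Printed Statement.** Theorem A.8 of [7] has two conclusions. The first, its (29), says after cancelling $K^{-1/2}$ that $\mathbb E[\min_{k\le K}\mathcal R_k]=O(1)$. This holds for any steps, since the minimum is at most $\mathcal R_0$ and there are finitely many batches. The second is (6), under the incompatible conditions $\alpha_k>\underline\alpha>0$ and $\sum_k(\alpha_k+\beta_k)<\infty$. These two observations already prove the literal statement, but they say nothing about convergence.

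Theorem 4.1 gives both conclusions under hypotheses that can be met. The bound (5) is the counterpart of the quantitative estimate [7, (42)]. There are two changes.

1. *Summability.* In [7], summability of the steps serves only to bound the accumulated noise in (42). We assume that bound directly. Our condition $\sum_k(\alpha_k+\beta_k)\sigma_k^2<\infty$ is implied by the printed conditions and is compatible with $\inf_kt_k>0$. With a fixed noise level, (6) can fail for every schedule under the printed ceilings (Example 5.1).

2. *Step ceilings.* The printed ceilings are $\alpha_k<1/(8L_{f_k})$, $\beta_k<1/(4L_{f_k})$ and $\eta_k<1/(\rho_{L,2}+2\rho_2)$. Here $L_{f_k}$ is a Lipschitz constant of $\nabla f_k$, and $\rho_{L,2}$ is a weak convexity constant of $L$ in $\delta$. These ceilings allow divergence even with exact gradients (Example 5.2), and the proof in [7] itself uses further smallness just before its (41). We use (4) instead. The first two printed ceilings imply our bounds on $\alpha_k$ and $\beta_k$ whenever $L_{f_k}$ is taken to be at least $1/(4\varepsilon^2\eta_k)$.

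## 5 Examples

In both examples $n=m=1$, $\mathcal C=\mathbb R$, $L_\ell^b=0$ and $\gamma=1$. Thus $\ell=0$, $v_\gamma^b=0$ and $R_k^b=\|\nabla L^b\|$. The losses are convex, so we may take $\rho_{L,2}=0$ and $\rho_2>0$ arbitrarily small. The proof of Theorem 4.1 does not depend on this section.

**Example 5.1 (Persistent noise).** Take two samples with losses $L^\pm=\sqrt{1+\omega^2}\pm\omega\ge0$. Draw one uniformly and independently at each iteration, and start at $z^0=0$. The estimator is unbiased with variance $1$. We claim that every schedule with $a_k:=\alpha_k/\mu_k\le1$ satisfies

$$
\mathbb E\Big[\min_{k\le K}\mathcal R_k\Big]\ge\frac1{4\big(1+\log^2(160(K+1))\big)}.
\tag{7}
$$

The printed ceiling forces $a_k<1/8$, so no schedule obeying it gives a polynomial rate.

The update is $\omega^+=T\mp a$, where $T=\omega-a\omega/\sqrt{1+\omega^2}$ and $|T|\le|\omega|$. Hence

$$
\mathbb E[\cosh\omega^+\mid\omega]=\cosh a\,\cosh T\le e^{a/2}\cosh T .
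$$

If $|\omega|\ge3$, then $2\le|T|\le|\omega|-0.9a$. Since $\tanh\ge0.9$ on $[2,\infty)$, the right side is at most $e^{-0.3a}\cosh\omega\le(1-a/4)\cosh\omega$. If $|\omega|<3$, it is at most $(1+0.65a)\cosh\omega\le(1-a/4)\cosh\omega+10a$. By induction, $\mathbb E\cosh\omega^k\le40$.

Markov's inequality and a union bound now show that, with probability at least $1/2$, we have $|\omega^k|\le\log(160(K+1))$ for all $1\le k\le K+1$. Since $\|\nabla L^\pm\|\ge1/(2(1+\omega^2))$, this proves (7).

**Example 5.2 (Unstable steps).** Take $L=\delta^2/36$, exact gradients, $\mu_k=1$ and constant steps. Then $\omega$ never moves, the residual is $|\delta|/18$, and

$$
\theta^+=(1-\eta)\theta+\eta\delta,\qquad
\delta^+=\Big(1+\frac{17\beta}{18}\Big)\delta-\beta\theta^+ .
$$

The values $\eta=1/3$ and $\beta=9/4$ satisfy the printed ceilings with $L_{f_k}=1/18$. Yet $(\delta^k,\theta^k)=2^k(4,1)$ is an orbit, so the outer steps need a further restriction.

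If $\eta\ge2$, then for every $\beta>0$ this linear map has determinant $(1-\eta)(1+17\beta/18)<-1$. It therefore has a real eigenvalue of modulus greater than $1$. The eigenvector has $\delta\ne0$, because $\delta=0\ne\theta$ gives $\delta^+\ne0$. The residual diverges along this eigenvector, so the range $\bar\eta<2/(\ell+1/\gamma)$ cannot be enlarged in general.

## 6 Conclusion

Once its hypotheses are made consistent, the rate stated in [7] follows from a one-step comparison with a smooth function in which the maximizer is frozen. A single error bound controls both this comparison and the residual. The gradient of the Moreau envelope is needed only because the residual is defined through it.

## References

[1] Attouch, H., Bolte, J., and Svaiter, B. F. Convergence of descent methods for semi-algebraic and tame problems. *Mathematical Programming*, 137:91–129, 2013.

[2] Danskin, J. M. The theory of max-min, with applications. *SIAM Journal on Applied Mathematics*, 14(4):641–664, 1966.

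[3] Gao, L. L., Ye, J. J., Yin, H., Zeng, S., and Zhang, J. Moreau envelope based difference-of-weakly-convex reformulation and algorithm for bilevel programs. arXiv:2306.16761, 2023.

[4] Kalogiannis, F., Vlatakis-Gkaragkounis, E.-V., Gemp, I., and Piliouras, G. Solving zero-sum convex Markov games. arXiv:2506.16120, 2025.

[5] Li, J., Nagarajan, M., Pan, S., and Zhang, N. Smoothing meets perturbation: Unified and tight analysis for nonconvex-concave minimax optimization. arXiv:2602.14185, 2026.

[6] Lin, T., Jin, C., and Jordan, M. I. On gradient descent ascent for nonconvex-concave minimax problems. In *International Conference on Machine Learning*, 2020.

[7] Liu, R., Liu, Z., Mao, W., Yao, W., and Zhang, J. Bilevel optimization for adversarial learning problems: Sharpness, generation, and beyond. In *Conference on Neural Information Processing Systems*, 2025.

[8] Liu, R., Liu, Z., Yao, W., Zeng, S., and Zhang, J. Moreau envelope for nonconvex bi-level optimization: A single-loop and Hessian-free solution strategy. In *International Conference on Machine Learning*, PMLR 235:31566–31596, 2024.

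[9] Song, Y., Zeng, S., Zhang, J., and Zhang, L. A single-loop bilevel deep learning method for optimal control of obstacle problems. arXiv:2601.04120, 2026.

[10] Xu, Z., Zhang, H., Xu, Y., and Lan, G. A unified single-loop alternating gradient projection algorithm for nonconvex-concave and convex-nonconcave minimax problems. arXiv:2006.02032, 2020.

[11] Yang, J., Kiyavash, N., and He, N. Global convergence and variance-reduced optimization for a class of nonconvex-nonconcave minimax problems. arXiv:2002.09621, 2020.

[12] Yang, J., Orvieto, A., Lucchi, A., and He, N. Faster single-loop algorithms for minimax optimization without strong concavity. arXiv:2112.05604, 2021.

## A Convergence Analysis

### Preliminaries

**Lemma A.1.** *Let $\Phi$ be any of the functions (1), let $f$ be its maximum over $\mathcal C$, and let $u$ be the maximizer at $x\in\mathbb R^{n+m}$. If $\theta\in\mathcal C$ and $\operatorname{dist}(\nabla_\theta\Phi(x,\theta),N_{\mathcal C}(\theta))\le r$, then $M\|u-\theta\|\le\kappa r$. Moreover, $\nabla f(x)$ exists and equals $\nabla_x\Phi(x,u)$.*

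*Proof.* Strong concavity gives

$$
0\le f(x)-\Phi(x,\theta)\le r\|u-\theta\|-\frac s2\|u-\theta\|^2\le\frac{r^2}{2s}.
$$

Hence $\|u-\theta\|\le2r/s$, which is the first claim. Since $\nabla_\theta\Phi(x,u)\in N_{\mathcal C}(u)$, the display also applies at $(x',u)$ with $r=M\|x'-x\|$. It gives $f(x')=\Phi(x',u)+O(\|x'-x\|^2)$, which proves the second claim. ∎

### One Iteration

Fix $k$ and the batch $b=b_k$, and drop the index $k$. Write $z^+=z^{k+1}$, $\Delta z=z^+-z$, $d=(d_\omega,d_\delta)$ and $g=(\Delta\omega/\alpha,\Delta\delta/\beta)$. Define the sampling error $e$ and the scaled step length $q\ge0$ by

$$
e=\|\nabla\Phi^b(z)-\nabla\Phi(z)\|,\qquad
\eta q^2=\frac{\|\Delta\omega\|^2}\alpha+\frac{\|\Delta\delta\|^2}\beta+\frac{\|\Delta\theta\|^2}\eta .
$$

Condition (4) gives

$$
\|\Delta z\|\le\eta q,\qquad\|\Delta x\|\le\varepsilon\eta q .
\tag{8}
$$

Each block of $d$ is evaluated within distance $\|\Delta z\|$ of both $z$ and $z^+$. Therefore

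$$
\|d-\nabla_x\Phi^b(z)\|\le2M\eta q,\qquad\|d-\nabla_x\Phi^b(z^+)\|\le2M\eta q .
\tag{9}
$$

The optimality conditions for the updates (3) are

$$
\nabla_\theta\Phi^b(z)-\Delta\theta/\eta\in N_{\mathcal C}(\theta^+),\qquad -d-g\in N_X(x^+).
\tag{10}
$$

Testing them against $\theta\in\mathcal C$ and $x\in X$ and adding, we get

$$
\langle d,\Delta x\rangle-\langle\nabla_\theta\Phi^b(z),\Delta\theta\rangle\le-\eta q^2 .
\tag{11}
$$

Let $u$ and $u^b$ maximize $\Phi(x^+,\cdot)$ and $\Phi^b(x^+,\cdot)$ over $\mathcal C$. The first normal vector in (10) lies within $M\eta q+q\le Bq$ of $\nabla_\theta\Phi^b(z^+)$, and within $Bq+e$ of $\nabla_\theta\Phi(z^+)$. Lemma A.1 gives

$$
M\|u^b-\theta^+\|\le\kappa Bq,\qquad M\|u-\theta^+\|\le\kappa(Bq+e).
\tag{12}
$$

### Descent and Convergence

**Lemma A.2.** *Under Assumption 3.1 and (4), every iteration satisfies*

$$
W(z^+)-W(z)\le-\frac\lambda4\eta q^2+\frac9{4\lambda}\eta e^2 .
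$$

*Proof.* Freeze $u$ and define $\Psi(x',\theta')=2\Phi(x',u)-\Phi(x',\theta')$. Then $\Psi\le W$, with equality at $z^+$. By the mean value theorem, for some $\xi\in[x,x^+]$,

$$
W(z^+)-W(z)\le\Psi(z^+)-\Psi(z)
=\big[\Phi(x,\theta)-\Phi(x,\theta^+)\big]+\langle\nabla_x\Psi(\xi,\theta^+),\Delta x\rangle .
\tag{13}
$$

Since $\nabla_\theta\Phi$ is $(\ell+1/\gamma)$-Lipschitz in $\theta$ and $\|\Delta\theta\|\le\eta q$, the bracket is at most

$$
-\langle\nabla_\theta\Phi^b(z),\Delta\theta\rangle+\eta qe+(1-\lambda)\eta q^2 .
$$

Next compare $\nabla_x\Psi(\xi,\theta^+)$ successively with $\nabla_x\Phi(\xi,\theta^+)$, $\nabla_x\Phi(z)$, $\nabla_x\Phi^b(z)$ and $d$. By (8), (9) and (12),

$$
\|\nabla_x\Psi(\xi,\theta^+)-d\|\le2M\|u-\theta^+\|+M\eta q+e+2M\eta q\le5\kappa(Bq+e).
$$

As $\|\Delta x\|\le\varepsilon\eta q$ and $5\kappa\varepsilon=\lambda/(2B)$, the last term of (13) is at most $\langle d,\Delta x\rangle+\frac\lambda2\eta q^2+\frac12\eta qe$. Adding the two bounds and using (11) gives

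$$
W(z^+)-W(z)\le-\frac\lambda2\eta q^2+\frac32\eta qe\le-\frac\lambda4\eta q^2+\frac9{4\lambda}\eta e^2 .\qquad∎
$$

*Proof of Theorem 4.1.* By Lemma A.1, $\nabla f^b(x^+)=\nabla_x\Phi^b(x^+,u^b)$. Hence (10), (12) and (9) give

$$
\mathcal R/\mu\le\|\nabla_x\Phi^b(x^+,u^b)-d-g\|\le\kappa Bq+2M\eta q+\|g\| .
$$

Since $t\le\eta$ and $t\|g\|^2\le\eta q^2$, it follows that $\sqrt t\,\mathcal R/\mu\le3\kappa B\sqrt\eta\,q$. Note also that $3\kappa B\varepsilon\le\lambda/3$.

Restore the indices and sum Lemma A.2, using $0\le W_{k+1}\le W_k$. For every sequence of batches,

$$
\varepsilon^2\sum_{k=0}^K\frac{t_k}{\mu_k^2}\mathcal R_k^2
\le\frac{\lambda^2}9\sum_{k=0}^K\eta_kq_k^2
\le W_0(z^0)+\sum_{k=0}^K\eta_ke_k^2 .
$$

By (1), $e_k$ is at most the sum of three gradient errors with weights $1/\mu_k$, $1$ and $1$. They are evaluated at $x^k$ and $(\omega^k,\theta^k)$, which are determined before $b_k$ is drawn. Assumption 3.2 and Minkowski's inequality give $\mathbb E[e_k^2]\le(2+1/\mu_0)^2\sigma_k^2$. This proves (5), and its case $K=0$ gives the $O(1)$ bound.

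Under the further hypotheses, $\sum_k\sigma_k^2<\infty$, so the right side of (5) is bounded in $K$. By Jensen's inequality, its left side is at least

$$
\varepsilon^2\,\frac{\inf_kt_k}{\bar\mu^2}\,(K+1)^{1-2p}\Big(\mathbb E\Big[\min_{k\le K}\mathcal R_k\Big]\Big)^2 .
$$

This proves (6). ∎
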